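\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Ecov}{\mathcal E_\delta}
\newcommand{\Targets}{\mathcal H^\star_\varepsilon}
\newcommand{\ts}{\theta^\star}

\title{Recovery in Open-ended Scientific Discovery\\ with One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automated discovery procedure succeeds only if its experiments keep the truth, exclude the alternatives in time, and are matched by a good proposal from its hypothesis generator. Yang, Chau, Wakayama, Muandet and Adachi bound the resulting failure probability for possibility frontier search by combining a coverage bound, a concentration bound, and an induction over nested events. We prove their theorem, with the same constants and no additional assumptions, by one application of Ville's inequality. Their bound is the initial value of an explicit nonnegative supermartingale that reaches one whenever recovery fails.
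\end{abstract}

\section{Introduction}

Language models can propose scientific hypotheses faster than experiments can test them, and each proposal may depend on all the data seen so far. \citet{yang2026} introduce \emph{possibility frontier search} for this setting. It maintains a shrinking set of states not yet excluded by the data, and certifies a proposed hypothesis once the hypothesis contains that set. Their main result, the $\varepsilon$-recovery guarantee, says that the probability of holding no certified near-optimal hypothesis at round $t$ is at most
\[
\delta+R_\tau+(1-q)^{t-\tau+1}\qquad\text{for every }0\le\tau\le t.
\]
The terms account for excluding the true state, keeping a false state through round $\tau$, and failing to generate a good hypothesis in rounds $\tau,\dots,t$.

Where does the work in proving this lie? The three sources of error are dependent. Certificates are guaranteed to persist only if the true state is never excluded, but that event depends on the whole future, so conditioning on it changes the law of the generator. The original proof, which is the only one we know, handles this by bounding joint probabilities. After separate arguments for coverage and concentration, it carries five auxiliary families of events through an induction over rounds.

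\textbf{Contributions.}
We replace these three multi-round arguments by one. The key is to define a \emph{missed round} so that its conditional probability is at most $1-q$ after \emph{every} history, whatever has happened to the true state (\S\ref{sec:miss}). Each error term is then the starting value of a supermartingale, verified in a single step (\S\ref{sec:wealth}). Failure drives their sum to one, and Ville's inequality finishes the proof (\S\ref{sec:analysis}). We use no result of \citet{yang2026}.

\section{Setup and Background}

\subsection{Problem Setting}\label{sec:setting}

We recall the parts of the model of \citet{yang2026} that the theorem needs. The accuracy $\varepsilon>0$ and level $\delta\in(0,1)$ are fixed, and we omit them from the names of constants.

\textbf{Environment.}
The state space $\Theta$ and action space $\mathcal A$ are finite, and $\PP$ is the law under the true state $\ts\in\Theta$. Round $s\ge1$ draws an action $A_s$ from an allocation $\rho_s$ determined by the past, observes $M_s$ with conditional density $p_{\ts}(\cdot\mid A_s)$, and then updates an archive of hypotheses. Round $0$ has only the update. Write $\F_s^-$ and $\F_s$ for the histories just before and after the update, so that $\F_{s-1}\subseteq\F_s^-\subseteq\F_s$. As in the original theorem, the search runs without its stopping rule or observation cap.

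\textbf{Evidence.}
Fix probability vectors $w_\vartheta$ on $\Theta$, one for each $\vartheta\in\Theta$, with smallest entry $w_{\min}>0$. The evidence against $\vartheta$ and the \emph{version space} are
\[
E_s(\vartheta):=\sum_{\theta\in\Theta}w_\vartheta(\theta)\prod_{j=1}^s\frac{p_\theta(M_j\mid A_j)}{p_\vartheta(M_j\mid A_j)},
\qquad
V_s:=\{\vartheta:E_j(\vartheta)<1/\delta\text{ for all }j\le s\}.
\]
Equivalently, $V_s$ consists of the states whose evidential possibility exceeds $\delta$. These sets decrease with $s$. Let $\Ecov:=\{\ts\in V_s\text{ for all }s\ge0\}$.

\textbf{Certification.}
A hypothesis is a nonempty proper subset $H$ of $\Theta$. It is \emph{certifiable} at round $s$ if $\varnothing\ne V_s\subseteq H$. The update removes the archived hypotheses disjoint from $V_s$, keeps the rest, and adds proposals from a randomized generator. Let $\mathsf C_s^-$ and $\mathsf C_s$ be the certifiable members of the archive before and after the update. Then $\mathsf C_s^-\subseteq\mathsf C_s$.

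\textbf{Targets.}
Each hypothesis has a fixed utility $u(H)\in[0,1]$, and $\mathcal H_\infty$ is the nonrandom class of hypotheses reachable by the search. With $\sup\varnothing:=0$, put
\begin{gather*}
U^\star:=\sup\{u(H):\ts\in H\in\mathcal H_\infty\},\qquad
U_s:=\sup\{u(H):H\in\mathsf C_s\},\\
\Targets:=\{H\in\mathcal H_\infty:\ts\in H,\ u(H)\ge U^\star-\varepsilon\}.
\end{gather*}
Members of $\Targets$ are \emph{targets}. Failure at round $s$ is the event $N_s:=\{\mathsf C_s\cap\Targets=\varnothing\}$.

\textbf{Conditions.}
The following are the conditions in Appendices C.1, E.2 and E.3 of \citet{yang2026}. Their theorem also assumes falsifiability, which we will not need.

\begin{assumption}[Generator coverage]\label{ass:gen}
There is $q\in(0,1]$ with the following property for every $s$. Almost surely on the event that some target is certifiable at round $s$ and $\mathsf C_s^-$ contains no target, the update adds a certifiable target with conditional probability at least $q$ given $\F_s^-$.
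\end{assumption}

\begin{assumption}[Rate model]\label{ass:rate}
The divergences $\mathrm{KL}_A(\vartheta):=D_{\mathrm{KL}}\bigl(p_{\ts}(\cdot\mid A)\,\|\,p_\vartheta(\cdot\mid A)\bigr)$ are finite. Put
\[
X_s(\vartheta):=\log\frac{p_{\ts}(M_s\mid A_s)}{p_\vartheta(M_s\mid A_s)},\qquad
\mu_s(\vartheta):=\EE[X_s(\vartheta)\mid\F_{s-1}]=\sum_A\rho_s(A)\,\mathrm{KL}_A(\vartheta).
\]
For some $\sigma^2>0$, we have $\EE\bigl[e^{a(X_s(\vartheta)-\mu_s(\vartheta))}\mid\F_{s-1}\bigr]\le e^{a^2\sigma^2/2}$ for all $a\in\mathbb R$, $s\ge1$ and $\vartheta$.
\end{assumption}

\begin{assumption}[Non-starvation]\label{ass:info}
For discrepancies $0\le d_A(\ts,\vartheta)\le\mathrm{KL}_A(\vartheta)$, put
\[
I_s(\vartheta):=\sum_{j=1}^s\sum_A\rho_j(A)\,d_A(\ts,\vartheta).
\]
There are a target $H_\varepsilon$ and a constant $\Gamma>0$ such that, almost surely on $\Ecov$, we have $I_s(\vartheta)\ge s\Gamma$ for all $s\ge1$ and $\vartheta\in V_s\setminus H_\varepsilon$.
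\end{assumption}

Since the divergences are finite, all the likelihood ratios above are almost surely positive and finite. Set $L_s(\vartheta):=\sum_{j=1}^sX_j(\vartheta)$, $m:=|\Theta\setminus H_\varepsilon|\ge1$, $b:=\log\frac1{\delta w_{\min}}$, and
\[
R_0:=1,\qquad
R_\tau:=1\wedge m\exp\left\{-\frac{(\tau\Gamma-b)_+^2}{2\tau\sigma^2}\right\}\quad(\tau\ge1).
\]

\subsection{Background}

\textbf{Ville's inequality.}
If $(K_s)_{s\ge0}$ is a nonnegative supermartingale and $K_0$ is constant, then \citep{ville1939}
\begin{equation}\label{eq:ville}
\PP(K_s\ge1\text{ for some }s)\le K_0.
\end{equation}
Indeed, let $\nu$ be the first time that $K_s\ge1$. The stopped process is again a supermartingale, so $\PP(\nu\le n)\le\EE K_{\nu\wedge n}\le K_0$ for every $n$.

\section{Betting on Failure}

\subsection{Missed Rounds}\label{sec:miss}

Call round $s$ \emph{missed} if the truth survives and $H_\varepsilon$ is certifiable, yet the round ends without a certified target. The indicator of a miss is
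\[
\xi_s:=\mathbf 1\{\ts\in V_s\subseteq H_\varepsilon\}\,\mathbf 1_{N_s}.
\]

\begin{proposition}[Misses and persistence]\label{prop:miss}
(a) For every $s$, $\EE[\xi_s\mid\F_s^-]\le1-q$ almost surely. (b) For $s\le t$, $\Ecov\cap N_t\subseteq N_s$.
\end{proposition}

\begin{proof}
(a) The event $\{\ts\in V_s\subseteq H_\varepsilon,\ \mathsf C_s^-\cap\Targets=\varnothing\}$ belongs to $\F_s^-$. On it Assumption~\ref{ass:gen} applies, and off it $\xi_s=0$.
(b) On $\Ecov$, any $H\in\mathsf C_s$ satisfies $\ts\in V_r\subseteq V_s\subseteq H$ for all $r\ge s$, so it stays archived and certifiable.
\end{proof}

\subsection{The Wealth Process}\label{sec:wealth}

Fix integers $0\le\tau\le t$ with $R_\tau<1$. Then $\tau\ge1$ and
\[
\lambda:=\frac{\tau\Gamma-b}{\tau\sigma^2}>0,\qquad R_\tau=me^{-\lambda^2\sigma^2\tau/2}.
\]
For all $s\ge0$, define $K_s:=\delta E_s(\ts)+Y_s+G_s$, where
\[
Y_s:=\sum_{\vartheta\notin H_\varepsilon}\exp\Bigl\{\lambda\bigl[I_s(\vartheta)-L_s(\vartheta)\bigr]-\tfrac12\lambda^2\sigma^2(s+\tau)\Bigr\},
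\qquad
G_s:=\prod_{j=\tau}^t
\begin{cases}\xi_j,&j\le s,\\ 1-q,&j>s.\end{cases}
\]
One can read $K$ as the wealth of a gambler who bets on misleading evidence, on slow evidence, and on a run of misses.

\begin{proposition}[Initial wealth]\label{prop:wealth}
The processes $\delta E_s(\ts)$, $Y_s$ and $G_s$ are nonnegative $(\F_s)$-supermartingales, starting at $\delta$, $R_\tau$ and $(1-q)^{t-\tau+1}$ respectively.
\end{proposition}

\begin{proof}
Setting $s=0$ gives the initial values. Now condition on $\F_{s-1}$ and pass from $s-1$ to $s$.
\begin{itemize}
\item Each term of $E(\ts)$ is multiplied by a ratio $p_\theta(M_s\mid A_s)/p_{\ts}(M_s\mid A_s)$. Its mean is at most one because $p_\theta(\cdot\mid A)$ integrates to one for every $A$.
\item Since $I_s(\vartheta)-I_{s-1}(\vartheta)\le\mu_s(\vartheta)$, each term of $Y$ is multiplied by at most $e^{\lambda(\mu_s(\vartheta)-X_s(\vartheta))-\lambda^2\sigma^2/2}$. This has mean at most one by Assumption~\ref{ass:rate}.
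\item The product $G$ changes only if $\tau\le s\le t$. Then one factor $1-q$ is replaced by $\xi_s$, whose mean is at most $1-q$ by Proposition~\ref{prop:miss}(a).\qedhere
\end{itemize}
\end{proof}

\section{Recovery}

\subsection{Theoretical Analysis}\label{sec:analysis}

\begin{theorem}[\textbf{$\varepsilon$-recovery}; Theorem 1 of \citealp{yang2026}]\label{thm:main}
Under Assumptions~\ref{ass:gen}--\ref{ass:info}, for every $t\ge0$,
\[
\PP(\mathsf C_t\cap\Targets=\varnothing)\le\delta+\mathcal B_t,
\qquad
\mathcal B_t:=\min_{0\le\tau\le t}\bigl\{R_\tau+(1-q)^{t-\tau+1}\bigr\}.
\]
Moreover, $\PP(U_t<U^\star-\varepsilon)\le\delta+\mathcal B_t$ and $\PP(\Ecov\cap N_t)\le\mathcal B_t$.
\end{theorem}

\begin{proof}
Fix $\tau\le t$. The bounds for this $\tau$ are trivial if $R_\tau=1$, so assume $R_\tau<1$ and form $K$. Almost every path in $N_t$ falls into one of three cases.
\begin{enumerate}
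\item \emph{$\Ecov$ fails.} Then $\delta E_s(\ts)\ge1$ for some $s$, by the definition of $V_s$.
\item \emph{$\Ecov$ holds and some $\vartheta\notin H_\varepsilon$ lies in $V_\tau$.} Keeping only the $\ts$ term of the mixture gives $w_{\min}e^{L_\tau(\vartheta)}\le E_\tau(\vartheta)<1/\delta$, so $L_\tau(\vartheta)<b$. By Assumption~\ref{ass:info}, $I_\tau(\vartheta)-L_\tau(\vartheta)>\tau\Gamma-b=\lambda\sigma^2\tau$. Hence $Y_\tau\ge1$.
\item \emph{$\Ecov$ holds and $V_\tau\subseteq H_\varepsilon$.} For $\tau\le j\le t$ we have $\ts\in V_j\subseteq H_\varepsilon$, and $N_j$ occurs by Proposition~\ref{prop:miss}(b). All these rounds are missed, so $G_t=1$.
\end{enumerate}
In each case $K$ reaches one. Thus Eq.~\eqref{eq:ville} and Proposition~\ref{prop:wealth} give
\[
\PP(N_t)\le K_0=\delta+R_\tau+(1-q)^{t-\tau+1}.
\]
A certified target has utility at least $U^\star-\varepsilon$, so $\{U_t<U^\star-\varepsilon\}\subseteq N_t$. On $\Ecov\cap N_t$ only cases 2 and 3 occur, so using $Y+G$ in place of $K$ gives the last claim.
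\end{proof}

\textbf{Interpretation.}
The future-dependent event $\Ecov$ serves only to sort paths into cases. It appears neither in $K$ nor in any conditional expectation, so the dependence among the three errors needs no attention.

The asymptotic statement of \citet{yang2026} follows as in their paper. Taking $\tau=\lfloor t/2\rfloor$ shows that $\mathcal B_t\to0$, so $\PP(\Ecov\cap\bigcap_tN_t)=0$. Almost surely on $\Ecov$, a target is therefore certified at some round, and by Proposition~\ref{prop:miss}(b) one is certified at every later round. Appendix~\ref{app:rate}, which the proof above does not use, shows that the same miss indicators give a faster rate.

\subsection{Related Work}

\textbf{The original proof.}
The theorem, the split at $\tau$, the one-term lower bound on the mixture, and the persistence of certificates are all due to \citet{yang2026}. Their proof first establishes coverage (Appendices A.2 and E.1). It then bounds the survival probability of each false state jointly with $\Ecov$, sums over states, and passes to a readiness event (Appendices E.3 and F.1). Finally, it obtains the geometric term by an induction involving the events $W_{s,\varepsilon}$, $N_r^-$, $\mathcal E_{\delta,r}$, $B_r$ and $D_r$, and combines the estimates (Appendix F.2). Our one-step inequalities come from the same assumptions. The saving is that Proposition~\ref{prop:miss}(a) holds after every history, which removes that induction and its nested events, and that Eq.~\eqref{eq:ville} replaces all the intermediate tail estimates.

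\textbf{Supermartingale methods.}
Bounding a probability by the capital needed to reach one on the event, and adding strategies to cover several events, are standard in game-theoretic probability \citep{ville1939,shafer2001}. The process $K$ also follows the pessimistic estimators of \citet{raghavan1988}, in which unrevealed factors are replaced by their means or by bounds on them. The terms of $Y$ are the usual sub-Gaussian supermartingales \citep{howard2020}. \citet{forre2026} uses such tilted processes to bound the type-II error of a sequential test under a range of lower-tail conditions.

\textbf{Random search and active testing.}
Geometric bounds from a per-round chance of success are classical in random search \citep{solis1981}. \citet{nedanovski2026} prove bounds of this kind when success is guaranteed a positive probability only on a witness event, which plays the role that certifiability plays here. \citet{lin2026} analyze elimination under adaptive experiments for a fixed family of hypotheses, with no generator.

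\section{Conclusion and limitation}

The recovery guarantee for possibility frontier search follows from Ville's inequality for one explicit process. The argument applies to any experimental design and generator satisfying Assumptions~\ref{ass:gen}--\ref{ass:info}. Like the original theorem, it takes generator coverage and non-starvation as hypotheses and concerns the search without termination. It does not show that a particular language model, or the frontier design itself, meets those hypotheses.

\appendix
\section*{Supplements}

\section{Recovery without a Split Time}\label{app:rate}

The bound $\mathcal B_t$ divides the rounds between evidence and generation in advance. Since Proposition~\ref{prop:miss}(a) holds at every round, this division can be avoided.

\begin{proposition}[Averaged recovery bound]
Under Assumptions~\ref{ass:gen}--\ref{ass:info}, for every $t\ge0$ and with $0^0:=1$,
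\[
\PP(\Ecov\cap N_t)\le\mathcal B_t':=(1-q)^{t+1}+q\sum_{s=0}^t(1-q)^{t-s}R_s,
\qquad\text{and}\qquad \mathcal B_t'\le\mathcal B_t.
\]
\end{proposition}

\begin{proof}
If $R_s=1$, let $S_s$ be the sure event. Otherwise let $S_s:=\{Y_s\ge1\}$, with $Y$ formed for $\tau=s$. Then $S_s\in\F_s^-$, and $\PP(S_s)\le R_s$ by Eq.~\eqref{eq:ville}.

Consider a path in $\Ecov\cap N_t$ and a round $s\le t$. If $V_s\not\subseteq H_\varepsilon$, then $S_s$ occurs almost surely, by case 2 in the proof of Theorem~\ref{thm:main}. Otherwise $\xi_s=1$, by Proposition~\ref{prop:miss}(b). Hence
\[
\PP(\Ecov\cap N_t)\le a_t:=\PP\Bigl(\bigcap_{s=0}^t\bigl(S_s\cup\{\xi_s=1\}\bigr)\Bigr).
\]
Proposition~\ref{prop:miss}(a) gives $\PP(S_s\cup\{\xi_s=1\}\mid\F_s^-)\le1-q+q\mathbf 1_{S_s}$. The events for earlier rounds belong to $\F_s^-$, so $a_s\le(1-q)a_{s-1}+qR_s$, where $a_{-1}:=1$. Unrolling yields $a_t\le\mathcal B_t'$.

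The sequence $R_s$ is nonincreasing, because $(\Gamma\sqrt s-b/\sqrt s)_+$ is nondecreasing. For any $\tau\le t$, use $R_s\le1$ for $s<\tau$ and $R_s\le R_\tau$ for $s\ge\tau$. Summing the geometric series gives $\mathcal B_t'\le(1-q)^{t-\tau+1}+R_\tau$.
\end{proof}

\paragraph{Comparison of exponents.}
Suppose $q<1$, and put $\alpha:=\Gamma^2/(2\sigma^2)$, $\beta:=-\log(1-q)$ and $c:=me^{b\Gamma/\sigma^2}$. From $s^2\Gamma^2-2s\Gamma b\le(s\Gamma-b)_+^2\le s^2\Gamma^2$ we get $e^{-\alpha s}\le R_s\le ce^{-\alpha s}$. Also, $\min\{\alpha\tau,\beta(t+1-\tau)\}\le(t+1)\alpha\beta/(\alpha+\beta)$ for every $\tau$. Therefore
\[
\mathcal B_t'\le c\,(t+2)\,e^{-t\min\{\alpha,\beta\}},
\qquad
\mathcal B_t\ge e^{-(t+1)\alpha\beta/(\alpha+\beta)}.
\]
The averaged bound has a strictly larger decay exponent, and twice the exponent when $\alpha=\beta$.

\end{document}
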